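# Threshold Policies for a Restless Bandit With No Observable States Under Negative Correlation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a restless one-armed bandit whose two states are never observed. Sampling the arm yields a reward and a noisy signal, and resting it yields a fixed reward. Meshram, Manjunath and Gopalan argued that a single threshold is optimal when both actions have the same positively correlated transitions and the discount factor β is small. They conjectured that this holds in general. We determine, up to a constant factor, how much negative correlation under rest the threshold survives. Suppose that the sampled chain is nonnegatively correlated and that the signal has m values with bounded likelihood ratios. A single threshold is optimal, and the arm is indexable, when the negative correlation is at most of order 1/min{m, 1+log(1/(1−β))}. This order cannot be improved. The logarithmic bound is explicit and holds for every signal. We also show that under strong negative correlation the number of thresholds is unbounded, even for a Gilbert-Elliot channel with binary feedback.**

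## I. Introduction

A recommendation system must decide in each session whether to display an item. The user's interest is hidden, and the response to a display is only a noisy indication of it. The interest may persist while the item is displayed and tend to reverse while it is withheld: a bored user recovers, and an interested user moves on. The natural rule is to display the item when the probability of interest exceeds a threshold.

The same rule suggests itself for a transmitter that chooses between a link of known quality and a Gilbert-Elliot link whose state is inferred from acknowledgements. In both applications a threshold that moves monotonically with the passive reward also gives the Whittle index [3]. We ask when this rule is optimal if the state tends to reverse under rest.

### A. Related Work

The model is from [1]. There, a single threshold is argued for action-independent, positively correlated transitions and all $\beta$ below an unspecified $\beta_1$.

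Write $a$ and $b$ for the correlations of the chain under sampling and under rest. In [2], a threshold is obtained when $0\le a\le 1/5$ and $|b|\le 1/5$, or when $-1/3\le a\le0$ and $|b|\le1/3$. Indexability is shown in these cases for $\beta<1/3$, and the general threshold claim is stated as Conjecture 1. See [6] for a variant.

Perfect observations are treated in [4]. One-sided errors of probability $\epsilon$, with action-independent transitions, are treated in [5]. A threshold is proved there when $\beta|a|$ is at most $1/(3-\epsilon)$ for positive correlation and $1/(5-2\epsilon)$ for negative correlation. Lipschitz conditions for arms with more states are given in [7]. Related results cover Kalman filter bandits [9] and the search for a moving target [10].

We borrow three ideas. Verifying a family of threshold policies through their indifference subsidies is the approach of [8]. Our first passage decomposition adapts the ladder and duality argument for random walks [11, Ch. XII]. The contraction of log-odds by stochastic matrices goes back to [12].

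### B. Our Contribution

Let $a\ge0$ and $k=\max\{-b,0\}$.

1) A single threshold is optimal, and the arm is indexable, if $k\le1/2$ and $\beta a\le 1-e^{1-1/k}$. The same holds for every $\beta$ if $k\le 1/(100m\Lambda^4)$, where $\Lambda$ is the largest likelihood ratio of the signal (Theorem 1).
2) Both bounds have the right order, in $\beta$ and in $m$ (Theorem 2).
3) With the binary signals of [1], the optimal policy can have any number of thresholds (Theorem 3). Thus the conjecture of [1], [2] fails even if "one" is replaced by any other constant.

Our subject is $k>0$. We include $k=0$ because it contains the setting of [1] and takes only a few more lines.

Section II gives the model, and Section III gives results valid for all parameters. The theorems are proved in Section IV and discussed in Section V.

## II. Model Description and Preliminaries

The arm has states 0 and 1. From state $i$ it moves to state 0 with probability $\mu_i$ if it is sampled and $\lambda_i$ if it is not. Put
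$$a=\mu_0-\mu_1,\qquad b=\lambda_0-\lambda_1,\qquad k=\max\{-b,0\}.$$

Sampling in state $i$ produces signal $j\in\{1,\dots,m\}$ with probability $l_i(j)$. The reward is a function of the signal and has mean $r_i$, where $r_0<r_1$. Resting gives reward $r_2$ and no signal. In [1], $m=2$ and the signal is the reward. Let $\Lambda\le\infty$ be the largest of the ratios $l_0(j)/l_1(j)$ and $l_1(j)/l_0(j)$.

Let $\pi$ be the probability of state 0. For $0<\beta<1$, let $V(\pi)$ be the optimal discounted reward. Let $V_S(\pi)$ and $V_{NS}(\pi)$ be the optimal rewards when the first action is to sample and to rest, respectively.

We call the arm *regular* if there is a continuous, strictly decreasing $W$ such that $V_S(\pi)-V_{NS}(\pi)$ has the sign of $W(\pi)-r_2$ for all $\pi$ and $r_2$. A regular arm has a single threshold for every $r_2$, and it is indexable with Whittle index $W$.

It is convenient to use $x=1-\pi$. Define
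$$S(x)=1-\mu_0+ax,\qquad T(x)=1-\lambda_0+bx,$$
$$\rho_j(x)=(1-x)l_0(j)+xl_1(j),\qquad B_j(x)=\frac{xl_1(j)}{\rho_j(x)},\qquad \gamma_j=S\circ B_j,$$
and $Af(x)=\sum_j\rho_j(x)f(\gamma_j(x))$. Normalize by
$$G(x)=\frac{V(1-x)-r_2/(1-\beta)}{r_1-r_0},\qquad w=\frac{r_2-r_0}{r_1-r_0}.$$
By standard dynamic programming [13], $G$ is the unique bounded solution of
$$G(x)=\max\{x-w+\beta AG(x),\ \beta G(Tx)\},\tag{1}$$
and value iteration converges to it. It is convex, being a supremum of affine functions.

For $x\in(0,1)$, let $x\oplus t$ and $x\ominus t$ be the points whose log-odds are $\log\frac{x}{1-x}\pm t$. The *span* of an interval $I$ is its length in log-odds, and $|I|$ is its Lebesgue measure. A map is *nonexpansive* if it does not increase distances in log-odds.

Nonconstant affine maps of $[0,1]$ into itself are nonexpansive. Indeed, if $S$ is increasing, then $S(x)/x$ and $(1-x)/(1-S(x))$ are nonincreasing. The decreasing case follows by reflection.

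Terms multiplied by $a=0$ or $b=0$ are read as zero.

*Property 1: (Propagation of slopes)* Let $a\neq0$ and $c_j(u)=ul_0(j)+(1-u)l_1(j)$. There is a random nondecreasing, nonexpansive map $X$ of $(0,1)$ into itself with
$$\Pr(X(x)\le u)=\sum_jc_j(u)\mathbf 1\{B_j(x)\le u\}.\tag{2}$$
The map $\Phi=S\circ X$ satisfies
$$|a|\,E|\Phi^{-1}(I)|\le|I|,\qquad (Af)'(x)=a\,Ef'(\Phi(x))\ \text{ a.e.}\tag{3}$$
for every Borel set $I$ and every Lipschitz $f$.

*Proof:* The set $J=\{j:B_j(x)>u\}$ is an upper level set of $l_1/l_0$, so $l_1(J)\ge l_0(J)$. It depends only on the difference of the log-odds of $x$ and $u$, and it grows with that difference. Hence
$$K(x,u)=ul_0(J)+(1-u)l_1(J)$$
is nondecreasing in $x$ and satisfies $K(x\oplus t,u\oplus t)\le K(x,u)$ for $t>0$. In $u$ it is right continuous and decreases from 1 to 0.

Take $\upsilon$ uniform on $(0,1)$ and set $X(x)=\inf\{u:K(x,u)\le\upsilon\}$. Then (2) holds and $X(x)\le X(x\oplus t)\le X(x)\oplus t$.

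For $f(x)=(x-u)^+$,
$$\sum_j\rho_j(x)f(B_j(x))=\sum_j\big(x(1-u)l_1(j)-(1-x)ul_0(j)\big)^+.$$
This function has derivative $K(x,u)=Ef'(X(x))$ a.e. and increases by $1-u$ over $[0,1]$. Thus $X(x)$ is uniform when $x$ is uniform, which gives the first part of (3). By linearity and a monotone class argument, the integrated derivative formula extends to all Lipschitz $f$. Applying it to $f\circ S$ gives the second part. ∎

## III. General Results

We work with the slope of the value of a threshold policy. For a bounded function $s$ on $(0,1)$, put
$$F_1(x)=1+\beta a\,Es(\Phi(x)),\qquad F_0(x)=\beta b\,s(Tx),\qquad h=F_1-F_0.$$
If $s$ is nondecreasing, then so are $F_0$ and $F_1$, whatever the signs of $a$ and $b$.

For nondecreasing $f$, let
$$\omega_f(t)=\operatorname*{ess\,sup}_x\,[f(x\oplus t)-f(x)].$$
This function is nondecreasing and subadditive. It bounds the increase of $f$ over every closed interval of span less than $t$. With $q=\beta|b|$, Property 1 gives
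$$\omega_{F_1}\le\beta|a|\,\omega_s,\qquad \omega_{F_0}\le q\,\omega_s.\tag{4}$$
The same bounds hold for $\operatorname{osc}f=f(1-)-f(0+)$.

*Property 2: (Monotone slope)* For each $z\in[0,1]$ there is a bounded nondecreasing $s=s_z$ with
$$s=F_0\ \text{ on }(0,z),\qquad s=F_1\ \text{ on }(z,1).\tag{5}$$
Any bounded solution equals it a.e. If $0<z<1$, it is not constant.

*Proof:* By (3), the right side of (5) defines a $\beta$-contraction of $L^\infty$. This gives uniqueness and $|s|\le1/(1-\beta)$. We have $s_0\equiv1/(1-\beta a)$ and $s_1\equiv0$.

For $0<z<1$, map $s$ to the function that equals $F_1$ on $(z,1)$ and $\min\{F_0,F_1(z+)\}$ on $(0,z]$. This is a contraction of the bounded nondecreasing functions in the supremum norm. Its fixed point $s$ solves (5) unless $F_0(z-)>F_1(z+)$.

In that case $s=F_1(z+)$ on a left neighborhood of $z$. For small $t$, the increase of $s$ over any interval of span $t$ is then at most that of $F_0$ or that of $F_1$. By (4), $\omega_s(t)\le\beta\omega_s(t)$, so $s$ is the constant $1/(1-\beta a)$. But then $F_0=\beta bs<s=F_1$, a contradiction.

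Finally, a constant solution of (5) would equal both $0$ and $1/(1-\beta a)$. ∎

*Lemma 1: (Verification)* Suppose that for every $z\in(0,1)$ the function $h$ belonging to $s_z$ satisfies
$$\int_z^xh>0\quad(z<x<1),\qquad \int_x^zh>0\quad(0<x<z).\tag{6}$$
Then the arm is regular.

*Proof:* We have $h(0+)=\operatorname{osc}s-\operatorname{osc}F_1>0$ and $h(1-)=\operatorname{osc}s-\operatorname{osc}F_0>0$. So (6) extends to $x=0$ and $x=1$. For $z\in\{0,1\}$, $h$ is a positive constant.

Put $P_z(x)=\int_0^xs_z$ and
$$w(z)=z+\beta[AP_z(z)-P_z(Tz)].$$
Let $G$ be $P_z$ plus the constant for which $G(z)=\beta G(Tz)$. For $w=w(z)$, both terms in (1) equal $G$ at $z$, and their derivatives are $F_1$ and $F_0$. By (5) and (6), $G$ solves (1), and the advantage of sampling has the sign of $x-z$. In particular, $w(\cdot)$ is injective.

Let $z_n\to z$. By Helly's theorem, every subsequence of $s_{z_n}$ has a pointwise convergent subsequence. Its limit solves (5), so it equals $s_z$ a.e. Hence $w(\cdot)$ is continuous. Since
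$$w(0)=\frac{\beta(\lambda_0-\mu_0)}{1-\beta a}<1=w(1),$$
it is strictly increasing.

For $w>1$, $G=0$ solves (1) and resting is strictly optimal everywhere. For $w<w(0)$, add $(w(0)-w)/(1-\beta)$ to the solution for $z=0$; sampling is then strictly optimal everywhere. Thus we may take $W(\pi)=r_0+(r_1-r_0)w(1-\pi)$. ∎

From now on, fix $z\in(0,1)$ and write $s=s_z$ and $\omega=\omega_s$. By Property 2, $\omega(t)>0$ for $t>0$.

*Lemma 2: (Concentration at the threshold)* Let $R(t)=s(z\oplus t)-s(z-)$. Then $R(t)\ge(1-q)\omega(t)$. If $q<1/2$, then $h>0$ a.e. on $(z,1)$.

*Proof:* Almost every interval of span $t$ that misses $z$ carries an increase of at most $\beta\omega(t)$. Almost every one that contains $z$ carries at most $R(t)+q\omega(t)$. Hence $\omega(t)\le R(t)+q\omega(t)$.

If $\omega$ is continuous at $t$, then
$$h(z\oplus t)=R(t)-[F_0(z\oplus t)-F_0(z-)]\ge(1-2q)\omega(t).\qquad∎$$

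*Lemma 3: (Short memory)* If $\beta(|a|+|b|)<1$, the arm is regular.

*Proof:* We have
$$h\ge F_1(0+)-F_0(1-)=\operatorname{osc}s-\operatorname{osc}F_1-\operatorname{osc}F_0>0.$$
Apply Lemma 1. ∎

*Remark 1:* Lemma 3 compares slopes globally, as is done in [2], [5], and it contains the conditions quoted from those papers. As $\beta a\to1$, the range of $b$ that it covers shrinks in proportion to $1-\beta a$. The next section replaces this linear rate by a logarithmic one.

## IV. Special Cases

We first consider $\mu_0\ge\mu_1$, with no relation assumed between the two transition matrices.

*Theorem 1: (Single threshold)* Let $\mu_0\ge\mu_1$. The arm is regular if either of the following holds.

1) $\displaystyle \beta k\,\max\Big\{2,\ 1+\log\frac1{1-\beta a}\Big\}<1$.
2) $\displaystyle k\le\frac1{100\,m\Lambda^4}$.

Lemma 3 covers $a=0$ and $b=0$, so assume $a>0$ and $b\ne0$. The main task is the second inequality in (6), for which we need three lemmas.

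Put $p=\beta a$ and $H=1/(1-p)-s$. Then $H$ is nonincreasing, and $H\ge0$ because $s(1-)\le1+ps(1-)$. The function
$$d(x)=H(x)-p\,EH(\Phi(x))=F_1(x)-s(x)$$
equals $h$ on $(0,z)$ and vanishes on $(z,1)$.

Let $Y_n$ be the Markov chain obtained by applying independent copies of $\Phi$ to $Y_0=y$. Let $\tau=\inf\{n\ge1:Y_n<y\}$, with $p^\infty=0$. By telescoping,
$$\eta(y):=H(y)-E_y[p^\tau H(Y_\tau)]=E_y\sum_{n<\tau}p^nd(Y_n).$$
In particular, $\eta=0$ on $(z,1)$.

*Lemma 4: (Reduction to first passage)* If $\eta>0$ a.e. on $(0,z)$, then $\int_x^zh>0$ for $0<x<z$.

*Proof:* Call $n\ge1$ a record time if $Y_n<Y_i$ for all $1\le i<n$. Split the sum defining $\eta(u)$ at the record times. The Markov property gives
$$d(u)=\eta(u)-\sum_{n\ge1}p^nE_u[\eta(Y_n);\ n\text{ is a record time},\ Y_n\ge u].\tag{7}$$

By (3), there is a substochastic kernel $L^*$ with
$$a\,du\,\Pr(\Phi(u)\in dv)=dv\,L^*(v,du).$$
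Let $Y^*$ be its chain. Reversing time, we obtain
$$\begin{aligned}&\sum_{n\ge1}p^n\int_0^1\Pr\nolimits_u(Y_n\in dy,\ n\text{ is a record time},\ Y_n\ge u)\,du\\&\qquad=dy\sum_{n\ge1}\beta^n\Pr\nolimits_y(Y_1^*,\dots,Y^*_{n-1}>y\ge Y_n^*)\ \le\ \beta\,dy,\end{aligned}$$
because the last events are disjoint.

Integrate (7) over $(x,1)$, noting that only values $Y_n\ge x$ occur. This gives
$$\int_x^zh\ge(1-\beta)\int_x^z\eta>0.\qquad∎$$

Now fix $y<z$. On $\{\tau<\infty\}$, define the overshoot $\zeta>0$ by $Y_\tau=y\ominus\zeta$. Put
$$\delta=1-Ep^\tau\ge1-p,\qquad \psi(t)=E[p^\tau;\zeta>t].$$
Keeping this law of $(\tau,\zeta)$, define for every $u\in(0,1)$
$$\eta_y(u)=H(u)-E[p^\tau H(u\ominus\zeta)]=\delta H(u)-E\big[p^\tau\big(s(u)-s(u\ominus\zeta)\big)\big].\tag{8}$$
Thus $\eta_y(y)=\eta(y)$.

*Lemma 5: (Overshoot against concentration)* We have $\eta_y(u)\ge0$ for $u>z$. Moreover, for $t>0$,
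$$\omega(t)\le\frac{Q}{\delta+\psi(t)},\qquad\text{where }Q=\frac{\delta H(z-)}{1-q}.\tag{9}$$

*Proof:* Write $u=y\oplus v$. For $n<\tau$ we have $Y_n\oplus v>z$, so $d$ vanishes there. Also $\Phi(Y_n\oplus v)\le\Phi(Y_n)\oplus v$. Since $H$ is nonincreasing, $p^nH(Y_n\oplus v)$ stopped at $\tau$ is a bounded supermartingale. This proves the first claim.

Take $u=z\oplus t$ in (8). Then $H(u)=H(z-)-R(t)$, and $s(u)-s(u\ominus\zeta)\ge R(t)$ when $\zeta>t$. Hence $(\delta+\psi(t))R(t)\le\delta H(z-)$. Now apply Lemma 2. ∎

*Lemma 6: (Two bounds on the overshoot)* We have
$$E[p^\tau\omega(\zeta-)]\le Q\log\frac1{1-p}.$$
If $a\ge1/2$, we also have $E[p^\tau\omega(\zeta-)]\le90\,m\Lambda^4Q$.

*Proof:* The measure $E[p^\tau;\cdot\,]$ has mass $1-\delta$, and it gives mass at most $v$ to $\{\psi(\zeta-)\le v\}$. By (9),
$$E[p^\tau\omega(\zeta-)]\le Q\int_0^{1-\delta}\frac{dv}{\delta+v}=Q\log\frac1\delta.$$
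This proves the first bound. For the second, assume $\Lambda<\infty$. We show that each signal contributes only one scale of overshoot.

*Step 1: The occupation measure.* Let $U(I)=E_y\sum_{n<\tau}p^n\mathbf 1\{Y_n\in I\}$, and let $0<\ell\le1/2$. We claim that every interval $I$ of span at least $\ell$ satisfies
$$U(I)\le D|I|,\qquad\text{where }D=\frac{e^{\ell}\,U[y,y\oplus2\ell]}{\ell\,y(1-y)}.\tag{10}$$

We use induction on the partial sums $U_n$ of $U$. By cutting $I$ into pieces, we may assume that its span lies in $[\ell,2\ell)$.

If $y\in I$, then $U(I)\le U[y,y\oplus2\ell]$ and $|I|\ge e^{-\ell}\ell y(1-y)$, which gives (10).

If $y\notin I$, note that $\Phi^{-1}(I)$ is empty or an interval of span at least $\ell$, possibly infinite. By the induction hypothesis and (3),
$$U_{n+1}(I)\le p\,EU_n(\Phi^{-1}(I))\le\beta D|I|.$$

*Step 2: One signal.* Let $j$ satisfy $\gamma_j(y)<y$. Define
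$$x_j=\sup\{x\le1:\gamma_j(x)<y\},\qquad x_j'=(y+x_j)/2,$$
and write $\gamma_j(y)=y\ominus\zeta_j$ and $\gamma_j(x_j')=y\ominus t_j$. Since $\gamma_j(x)\ge x/(2\Lambda)$,
$$x_j-y\le\min\{1-y,2\Lambda y\}\le4\Lambda y(1-y).$$

Let $r$ be the span of $[y,x_j']$. If $r\le1$, we also have $x_j-y\le2er\,y(1-y)$. Taking $\ell=\min\{r,1\}/2$ in (10) gives, in both cases,
$$U[y,x_j]\le18\Lambda\,U[y,x_j'].\tag{11}$$

The identity
$$B_j(x_j)-B_j(x)=\frac{l_0(j)l_1(j)(x_j-x)}{\rho_j(x)\rho_j(x_j)}$$
shows that $y-\gamma_j(x_j')\ge(y-\gamma_j(y))/(2\Lambda)$. On $[\gamma_j(y),y]$, the function $1/v$ varies by a factor of at most $2\Lambda$, and $1/(1-v)$ is increasing. Integrating their product gives $t_j\ge\zeta_j/(4\Lambda^2)$. By subadditivity,
$$\omega(\zeta_j-)\le5\Lambda^2\omega(t_j-).\tag{12}$$

*Step 3: Summation.* For the signals of Step 2, put $\alpha_j=p\max\{l_0(j),l_1(j)\}\,U[y,x_j]$. Apply (2) to the step that ends at time $\tau$. This gives
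$$\psi(t)\le\sum_{j:\,\zeta_j>t}\alpha_j$$
and, with (11),
$$\psi(t_j-)\ge p\min\{l_0(j),l_1(j)\}\,U[y,x_j']\ge\frac{\alpha_j}{18\Lambda^2}.$$
The first inequality implies $E[p^\tau\omega(\zeta-)]\le\sum_j\alpha_j\omega(\zeta_j-)$. By the second, together with (9) and (12), each term is at most $90\Lambda^4Q$. ∎

*Proof of Theorem 1:* We verify (6).

Suppose that $b<0$, so $q=\beta k$. Either hypothesis gives $q<1/2$, and Lemma 2 gives the first inequality in (6).

Let $y<z$ be a continuity point of $s$. Since $s=F_0$ below $z$, (4) gives $s(y)-s(y\ominus\zeta)\le q\omega(\zeta-)$. By (8),
$$\eta(y)\ge(1-q)Q-q\,E[p^\tau\omega(\zeta-)],$$
and $Q>0$ by (9). Under hypothesis 1, the first bound of Lemma 6 makes this positive. Under hypothesis 2 with $a\ge1/2$, the second bound does. Hypothesis 2 with $a<1/2$ implies hypothesis 1. Lemma 4 now gives the second inequality in (6).

Suppose that $b>0$. For $u<z$ we have $s(u)=qs(Tu)$ and $T(u\ominus\zeta)\ge(Tu)\ominus\zeta$. Hence
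$$\eta_y(u)\ge\frac{\delta(1-q)}{1-p}+q\,\eta_y(Tu).$$
Iterate this from $u=y$, stopping if the orbit exceeds $z$. Lemma 5 and the boundedness of $\eta_y$ give $\eta(y)>0$, except for the countably many $y$ whose orbit hits $z$. So Lemma 4 applies.

It remains to treat $x>z$ when $b>0$. Here $s\ge0$, because $s(0+)\ge qs(0+)$, and so $s\ge1$ above $z$. If $Tx\le x$, then $h(x)\ge(1-q)s(x)>0$.

Otherwise write $Tx=x\oplus t$. For $u<z$ we have $u\oplus t\le Tu$, so $s(u\oplus t)-s(u)\le(1-q)s(Tx)$. With (4) for $u>z$, this gives $\omega(t)\le(1-q)s(Tx)$. If $s$ is continuous at $x$, then $s(Tx)-s(x)\le\beta\omega(t)$, and therefore
$$h(x)=s(x)-qs(Tx)\ge(1-\beta)(1-q)s(Tx)>0.$$
Lemma 1 completes the proof. ∎

We next show that neither condition can be improved in order.

*Theorem 2: (Sharpness)* Let $0<k\le1/2$ and $C=2^{21}$, and suppose that
$$\min\Big\{m,\ \log\frac1{1-\beta}\Big\}\ge\frac Ck.$$
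Then there is an arm with discount factor $\beta$, at most $m$ signal values, $\Lambda\le2$, $\mu_0>\mu_1$ and $\lambda_1-\lambda_0=k$ for which, at some $r_2$, no single threshold policy is optimal.

*Proof:* Put $N=1/(1-\beta)$ and $n=\lceil2^{19}/k\rceil+3$. Then $m\ge n+1$ and $N\ge8^n$.

Let $\xi$ equal $4^{-i}/8$ with probability $8^i/N$, for $0\le i<n$. Place the remaining probability, which is at least $6/7$, at the point $-\varepsilon$ that makes $E\xi=0$. Summing geometric series gives
$$E\xi^+\le\frac{2^n}{8N},\qquad \varepsilon\le\frac{4^{-n}}6,\qquad N\,E\xi^2\le\frac1{32}.$$

The signals are the values $y$ of $\xi$, with $l_1(y)=\Pr(\xi=y)$ and $l_0(y)=(1+y)l_1(y)$. The signal $-\varepsilon$ earns a unit reward and the others earn nothing, so $r_0<r_1$. Take $\mu_0=1$, $\mu_1=0$, $\lambda_0=0$ and $\lambda_1=k$. Choose $r_2\in(r_0,r_1)$ with
$$c:=\frac{r_1-r_2}{r_2-r_0}=\frac k8.$$

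In terms of the odds $o=\pi/(1-\pi)$, the function
$$g(o)=(1+o)\,\frac{V(\pi)-Nr_2}{r_2-r_0}$$
satisfies
$$g(o)=\max\Big\{c-o+\beta Eg(o(1+\xi)),\ \ \beta(o+1-k)\,g\Big(\frac{k}{o+1-k}\Big)\Big\}.\tag{13}$$
It is nonnegative, and it is a supremum of affine functions with slopes at least $-N$.

*Step 1: An interval of rest.* Let
$$\bar g(o)=\frac N{2c}\big((2c-o)^+\big)^2+\frac N8\big((o-1)^+\big)^2.$$
We check that $\bar g$ dominates both terms of (13) when it replaces $g$.

The resting term vanishes for $o\le3$. For $o>3$ it is at most $2cN(o+1)\le\bar g(o)$.

For the sampling term, put $\Delta=E\bar g(o(1+\xi))-\bar g(o)\ge0$. It suffices to have $c-o+\Delta\le\bar g(o)/N$.

- If $o\le4c$, then $\Delta\le c/4$ and $\bar g(o)/N\ge3c/2-o$.
- If $4c<o\le1/2$, then $\Delta=0$.
- If $o>1/2$, then $\Delta\le o^2/256$. This is below $o-c$ for $o\le2$ and below $(o-1)^2/8$ for $o>2$.

Value iteration from zero gives $g\le\bar g$, so $g=0$ on $[2c,1]$. Let $\theta\le2c$ be the smallest zero of $g$. By convexity, $g$ is nonincreasing on $[0,\theta]$ and zero on $[\theta,1]$.

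For $o<\theta$ the resting term is zero, so sampling is strictly optimal. At $o=1/2$ the sampling term is $c-1/2<0$, so resting is strictly optimal.

*Step 2: The position of $\theta$.* Sampling until the signal $1/8$ appears, and then resting forever, gives
$$g(c)\ge cN\Big(\frac1{1+\beta}-\frac1{1+9\beta/8}\Big)\ge\frac{cN}{40}.$$
The slope bound yields $\theta\ge41c/40$.

*Step 3: Growth below $\theta$.* Put $f(o)=g(\theta o)/\theta$ and $\kappa(r)=E(\xi-r)^+-(-r)^+$. Then $\kappa=0$ below $-\varepsilon$, $\kappa\le E\xi^+$ everywhere, and $\kappa(r)\le1/(8N\sqrt r)$ for $r>0$.

Let $4^{-n}\le t\le2^{-7}$ and $1-t\le o<1$. Sampling is optimal at $\theta o$, so
$$\int o\,\kappa(y/o-1)\,f''(dy)=Ef(o(1+\xi))-f(o)\ge o-c/\theta\ge2^{-6}.\tag{14}$$
Only $y\in[1-2t,1]$ contributes, since $f=0$ on $[1,2]$. For such $y$,
$$\int_{1-t}^1o\,\kappa(y/o-1)\,do\le2\int_{-\varepsilon}^{2t}\kappa(r)\,dr\le\frac{\sqrt t}N.$$
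Integrating (14) over $o$ gives $f''[1-2t,1]\ge2^{-6}N\sqrt t$. Hence
$$f(1-3t)\ge2^{-6}Nt^{3/2}.\tag{15}$$

*Step 4: A second sampling region.* Let $o'=k/\theta-1+k$, which lies in $[3,8]$. Resting at $o'$ leads to $\theta$ and has value zero.

Suppose instead that we sample, see $y=4^{-i}/8$, and then rest. Since $o'\theta/k\ge3/4$, the resulting odds are
$$\frac{\theta}{1+o'\theta y/k}\le\theta(1-y/2).$$
The factor $o+1-k$ in (13) is then at least $k/\theta$.

For $1\le i\le n-3$, (15) applies with $t=4^{-i}/48$, and $t^{3/2}\ge2^{-9}8^{-i}$. So the sampling term at $o'$ is at least
$$-8+\beta^2\sum_{i=1}^{n-3}\frac{8^i}N\cdot k\cdot2^{-15}N8^{-i}=-8+2^{-15}\beta^2k(n-3)>0.$$
The strictly optimal actions at $0<1/2<o'$ are therefore sample, rest, sample. ∎

*Corollary 1:* Consider the arms with discount factor $\beta$, at most $m$ signal values, $\Lambda\le2$ and $\mu_0\ge\mu_1$. Let $k^*$ be the supremum of those $k\le1/2$ for which all such arms with $\lambda_1-\lambda_0\le k$ are regular. Then
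$$\frac1{1600}\ \le\ k^*\cdot\min\Big\{m,\ 1+\log\frac1{1-\beta}\Big\}\ \le\ 2C.$$

*Proof:* Theorem 1 gives the lower bound. Theorem 2 gives the upper bound when $\min\{m,\log\frac1{1-\beta}\}\ge2C$, and $k^*\le1/2$ gives it otherwise. ∎

We now return to binary signals and allow strong negative correlation.

*Theorem 3: (Arbitrarily many thresholds)* For every integer $L$ there is an arm in the binary model of [1], with $0<r_0<r_1<1$, for which $V_S-V_{NS}$ has at least $L$ strict sign changes. It can be chosen in either of the following classes.

1) Gilbert-Elliot channels: $\lambda_0=\mu_0<\mu_1=\lambda_1$.
2) Arms with $\lambda_0=\mu_1<\mu_0=\lambda_1$, as in Fig. 2 of [1].

*Proof:* Fix $n\ge4$, and put $Z=n+1$ and $\sigma^2=n(n+1)$. Let $\xi$ take the values $n+1$ and $-n$ with mean zero. Both probabilities are at least $1/3$, and $E\xi^2=\sigma^2$. Take $b=-1$, with $a=-1$ for the first class and $a=1$ for the second.

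*Step 1: Weak signals.* Let $l_1(y)=\Pr(\xi=y)(1+2\varepsilon y)$ and $l_0(y)=\Pr(\xi=y)(1-2\varepsilon y)$, where $y=n+1$ denotes a success. Write $x=1/2+\varepsilon u$ and $w=1/2+\varepsilon v$. Signal $y$ has probability $\Pr(\xi=y)(1+4\varepsilon^2uy)$, and it moves $u$ to $a(u+y)/(1+4\varepsilon^2uy)$.

As $\varepsilon\to0$, the finite horizon values divided by $\varepsilon$ converge locally uniformly, by induction on the horizon. The tails are uniformly small, because $|u|$ grows by at most $2Z$ per step. So the two terms of (1), divided by $\varepsilon$, converge to those of
$$g(u)=\max\{u-v+\beta Eg(a(u+\xi)),\ \beta g(-u)\}.\tag{16}$$
Here $g$ is the value of the limiting control problem. It is nonnegative, convex in $u$, and continuous and nonincreasing in $v$. It suffices to find many strict alternations in (16).

*Step 2: Long horizons.* For large $v$, the loss on the first sample exceeds all possible later gains, so $g(Z)=0$. Let $v=v(\beta)\ge Z$ be the least value with this property. Since $g(u)\ge\beta g(-u)$, the zero set of $g$ is an interval $[-z,z]$ with $z\ge Z$.

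For $u\ge0$, (16) gives $g(\pm(u+Z))\le3\beta^{-2}(g(u)+v)$. By convexity, $g/v$ is bounded on compact sets, uniformly in $\beta\ge1/2$.

On the other hand, $g(v+1)\ge1/(1-\beta^2)$: sample always if $a=1$, and in every other slot if $a=-1$. Hence $v\to\infty$ as $\beta\to1$.

Once $v>Z$, we have $z\le2Z$. Otherwise the sampling term at $\pm Z$ would be negative, and it would stay negative for a slightly smaller $v$. For that $v$ we would have $g(Z)=\beta^2g(Z)=0$, contradicting minimality.

Along a sequence $\beta\to1$, therefore, $z\to z_\infty\in[Z,2Z]$, and $\sigma^2g/v$ converges locally uniformly to an even convex function $f$. It vanishes on $[-z_\infty,z_\infty]$ and satisfies
$$Ef(u\pm\xi)\le f(u)+\sigma^2.\tag{17}$$
The sign $+$ corresponds to sampling at $u$, and the sign $-$ to sampling at $-u$. If $g(u)>0$, resting cannot be optimal at both points. So for $u>z_\infty$, equality holds in (17) for at least one sign.

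*Step 3: A problem on the integers.* Put $\varphi(j)=f(z_\infty+j)-j^2$. Then $\varphi(j)=-j^2$ for $-n\le j\le0$, and
$$E\varphi(j\pm\xi)\le\varphi(j),\tag{18}$$
with equality for some sign when $j\ge1$. By convexity and (17), the unit second differences of $f$ lie in $[0,3\sigma^2]$. So those of $\varphi$ are bounded.

Run the walk from $1$ with signs that give equality, until it leaves $[1,R-1]$. It is a martingale, so it leaves at the top with probability between $1/(R+n)$ and $(n+1)/R$. Also, $\varphi(R+i)=\varphi(R)+O(R)$ for $0\le i\le n$. Optional stopping then gives $\varphi(R)=O(R)$.

Comparing $\varphi(R+\lceil\sqrt R\rceil)$ with $\varphi(R)$, and using the bounded second differences, shows that the first differences near $R$ are $O(\sqrt R)$.

Choose a sequence $R\to\infty$ along which $\varphi(R)/R$ converges, and subtract the corresponding linear function from $\varphi$. This preserves (18). Along the sequence we now have
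$$\max_{0\le i\le n}|\varphi(R+i)|=o(R).\tag{19}$$

*Step 4: The maximizers.* On $\{-n,\dots,0\}$, $\varphi$ is strictly concave. Its maximum $M$ there is attained on a set $\Gamma_0=\{t,t'\}$ with $t'-t\in\{0,1\}$. Put
$$\Gamma_i=\Gamma_{i-1}+\{n,n+1\}=\{t+in,\dots,t'+i(n+1)\},\qquad\Gamma=\bigcup_{i\ge0}\Gamma_i.$$
We claim that on $j\ge-n$ we have $\varphi\le M$, with equality exactly on $\Gamma$.

From any fixed starting point, the stopped walk leaves at the top with probability $O(1/R)$. Optional stopping and (19) give $\varphi\le M$.

From $\Gamma\setminus\Gamma_0$ we can always choose a sign for which both steps stay in $\Gamma$. Stop this walk on reaching $\Gamma_0$ or $[R,\infty)$. Then (18) and (19) give $\varphi\ge M$ on $\Gamma$.

Finally, if $j\ge1$ and $\varphi(j)=M$, equality in (18) forces $\varphi(j-n)=M$ or $\varphi(j-n-1)=M$. By induction, $j\in\Gamma$.

*Step 5: Alternation.* Let $2\le i\le n-2$, and consider $u=z_\infty+j$ for $\beta$ far along the sequence.

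If $j=\min\Gamma_i$, then $j-n-1\notin\Gamma$, so (17) is strict for the sign $-$. Thus resting is optimal at $-u$, and resting at $u$ is worth $\beta^2g(u)<g(u)$. Sampling is strictly optimal at $u$.

If $j=\max\Gamma_i$, then $j-n\notin\Gamma$, so (17) is strict for the sign $+$. Resting is strictly optimal at $u$.

These blocks $\Gamma_i$ are disjoint and increasing, so we obtain $2n-7$ sign changes. Choose $n$ large, then $\beta$ near 1, and then $\varepsilon$ small. ∎

*Remark 2:* For fixed $\beta$, the values are continuous in the transition probabilities. Theorems 2 and 3 assert finitely many strict inequalities, so all four transition probabilities can be taken in $(0,1)$.

## V. Numerical Values and Discussion

For $0<k\le1/2$, Theorem 1 applies to every signal whenever $0\le\beta(\mu_0-\mu_1)\le1-e^{1-1/k}$. Some admissible values follow.

| $\lambda_1-\lambda_0$ at most | $1/2$ | $1/3$ | $1/5$ | $1/10$ |
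|---|---|---|---|---|
| $\beta(\mu_0-\mu_1)$ at most | $0.632$ | $0.864$ | $0.981$ | $0.9998$ |

At $\lambda_1-\lambda_0=1/5$, for example, the range $0\le\mu_0-\mu_1\le1/5$ of [2] grows to $0\le\mu_0-\mu_1\le0.98$. Indexability holds there for all $\beta$, where [2] required $\beta<1/3$.

The results also identify the constant $\beta_1$ of [1] on a larger class. For $0<k\le1/2$, consider all arms with $\mu_0\ge\mu_1$, $\lambda_1-\lambda_0\le k$ and any finite signal alphabet. By Theorems 1 and 2, the best constant for this class is
$$\beta_1=1-e^{-\Theta(1/k)}.$$
For a fixed binary signal with $0<r_0<r_1<1$, no restriction on $\beta$ is needed once $k\le1/(200\Lambda^4)$.

We leave three questions unresolved. The constants in Corollary 1 are far apart. We do not know whether the dependence on $\Lambda$ in Theorem 1 is needed. When both chains are negatively correlated, our only positive result is Lemma 3.
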